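# Competitive Classification and Closeness Testing with Dependent Words

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acharya et al. (2012) showed that for *i.i.d.* symbols over any alphabet, one classifier and one closeness test succeed with $\tilde{\mathcal O}(n^{3/2})$ samples whenever a symmetric algorithm that knows the two distributions succeeds with $n$. We show that short-range dependence rules out every polynomial guarantee, and we determine what replaces it.

Our samples are independent sentences, each generated by an order-$r$ Markov model over an unrestricted vocabulary, and success means error at most $1/10$. Fix $r$ and $\lambda\in(0,1)$, and suppose that a sentence exceeds $t$ words with probability at most $\lambda^t$. For both problems, the number of sentences necessary and sufficient to match every informed $n$-sentence symmetric algorithm is
$$n^{(\frac23+o(1))(1-\frac1r)\log_{1/\lambda}n}\quad\text{if } r\ge2,\qquad\qquad n^{(\frac23+o(1))\log_{1/\lambda}\ln n}\quad\text{if } r=1.$$
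For sentences of at most $L$ words we give one formula, with an explicit error term, that covers all orders. The upper bounds are attained in time $\mathcal O(L)$ per sentence, where $L=\mathcal O(\log n)$ in the geometric case.

**Keywords:** Classification, closeness testing, competitiveness, Markov models

## 1. Background

In *closeness testing* one must decide whether two documents come from the same source. In *classification* one must decide which of two training documents shares its source with a third. For *i.i.d.* symbols from an alphabet of size $K$, and sources a constant distance apart, closeness testing takes $\Theta(K^{2/3})$ samples (Batu et al., 2000; Valiant, 2008; Chan et al., 2014). Diakonikolas and Kane (2016) and Lam-Weil et al. (2022) obtained rates that adapt to the shape of the distributions.

For text there is no useful bound on $K$. Acharya et al. (2011) therefore proposed competing with an *informed* algorithm, one that knows both sources but is *symmetric*, meaning that it ignores the names of the words. Acharya et al. (2012) proved that if an informed algorithm needs $n$ samples, then a universal one needs at most $\tilde{\mathcal O}(n^{3/2})$, and sometimes at least $\tilde\Omega(n^{7/6})$. The cost of not knowing the sources is thus a small polynomial, whatever the vocabulary.

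These results treat a document as a bag of independent words. Over a fixed alphabet independence is not essential, and the classifiers of Ziv (1988) and Gutman (1989) apply to Markov sources. Finite-sample tests for Markov chains are also known (Daskalakis et al., 2018; Wolfer and Kontorovich, 2020; Chan et al., 2021), but their guarantees depend on the number of states. Dhulipala and Orlitsky (2006) studied sources with memory over arbitrary alphabets, for compression rather than testing.

We ask how much of the competitive guarantee remains for the standard bigram, trigram and higher-order models of text. The following example, made rigorous in a more general form in Section 6, shows the difficulty.

**Example 1** *Take $k\approx n/\log n$ words $0,\ldots,k-1$, and let half of the sentences count upwards from a random one of them. These sentences allow a symmetric algorithm to recover the order of the $k$ words. Every other sentence draws a string $c$ of $L/2$ such words from a distribution $p$, and reads*
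$$h_{c,1}\ c_1\ h_{c,2}\ c_2\ \cdots\ h_{c,L/2}\ c_{L/2},$$
*where the words $h_{c,j}$ are private to $c$. This is a trigram model. An informed algorithm reads off $c$, and so tells $p$ from any distant $q$. A universal test must solve closeness testing on $k^{L/2}$ elements, which takes about $k^{L/3}$ sentences.*

Half of the words in the example are spent on carrying the state. We show that for order $r$ a fraction $1/r$ must be spent in this way, and that the repetitions among these words convey a further $\ln L$ nats per word. The competitive problem then behaves like ordinary closeness testing over an alphabet of size about $n^{(1-1/r)L}L^L$.

Several ingredients have precedents. Mossel and Roch (2005) used hidden states to embed a hard learning problem in a Markov model. Micali and Zhu (2016) showed that the repetition patterns of random walks determine local graph structure. Our code uses random coding with erasure decoding, as in Forney (1968). Our algorithm combines a hybrid argument with random colors in the spirit of Alon et al. (1995). The constant $2/3$ comes from the closeness-testing bounds cited above.

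## 2. Definitions

Let $\mathcal A$ be a countably infinite set of *words*. A *sentence* is a finite nonempty string $x_1x_2\cdots$ of words. We pad it by setting $x_t=\triangleright$ for $t\le0$ and $x_t=\triangleleft$ after its last word.

A distribution over sentences has *order* $r$ if for every $t\ge1$, the law of $x_t$ given all earlier symbols depends only on $t$ and the *context* $x_{t-r}\cdots x_{t-1}$. Orders 1 and 2 contain the bigram and trigram models, and order $\infty$ contains every distribution. We consider two classes:

- $\mathcal B_{r,L}$ consists of the order-$r$ distributions whose sentences have at most $L$ words.
- $\mathcal G_{r,\lambda}$ consists of the order-$r$ distributions for which, for every $t$, a sentence has more than $t$ words with probability at most $\lambda^t$.

A *document* is a list of independent sentences from one distribution. The case $L=1$ is the setting of Acharya et al. (2012).

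A *closeness test* maps two independent documents to `same` or `diff`. A *classifier* receives independent documents $\overline X$ from $P$, $\overline Y$ from $Q$, and $\overline Z$ from one of the two, and outputs `x` or `y`. Algorithms may be randomized. An algorithm is *symmetric* if its output law is unchanged when one permutation of $\mathcal A$ is applied to all its input.

Let $N^{\rm t}_{P,Q}$ be the least number of sentences per document with which some symmetric test errs with probability at most $1/10$ on $(P,Q)$ and on every pair $(R,R)$. Let $N^{\rm s}_{P,Q}$ be the least number with which some symmetric classifier for $(P,Q)$ errs with probability at most $1/10$ for each source of $\overline Z$. These algorithms may depend on $P$ and $Q$.

The *competitive complexity* $F^{\rm t}(\mathcal C,n)$ of a class $\mathcal C$ is the least $m\ge1$ for which a single test, given $m$ sentences per document, errs with probability at most $1/10$

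- on every $(R,R)$ with $R\in\mathcal C$, and
- on every $(P,Q)$ in $\mathcal C$ with $N^{\rm t}_{P,Q}\le n$.

Similarly, $F^{\rm s}(\mathcal C,n)$ is the least $m\ge1$ for which a single classifier has error at most $1/10$ on all pairs in $\mathcal C$ with $N^{\rm s}_{P,Q}\le n$. These universal algorithms may depend on $\mathcal C$ and $n$, and need not be symmetric. A statement about $F$ applies to both $F^{\rm t}$ and $F^{\rm s}$.

We write $\mathrm{TV}$ for total variation distance and $[v]=\{1,\ldots,v\}$. With $1/\infty=0$, let
$$\Phi_r(n,L)\stackrel{\rm def}=L\Big(\big(1-\tfrac1r\big)\ln n+\ln L\Big)\qquad\text{and}\qquad\rho\stackrel{\rm def}=\min\{r,\sqrt L\}.$$

## 3. Results

Section 5 constructs a universal test and classifier, and Section 6 proves the matching lower bounds.

Theorem 11 treats bounded sentences. For all $1\le r\le\infty$, all $L\ge3$, and all $n$ above an absolute constant,
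$$\ln F(\mathcal B_{r,L},n)=\tfrac23\,\Phi_r(n,L)+\mathcal O\big(L\ln\ln(nL)+\rho\ln n\big),$$
where the implied constant is absolute. Hence for fixed $L$ and $n\to\infty$, the exponent of $n$ is $\frac23(1-\frac1r)L+\mathcal O(\rho)$. It is bounded independently of $L$ for bigram models, and is $L/3+\mathcal O(1)$ for trigram models.

Theorem 12 treats sentences whose length has a geometric tail. For fixed $\lambda\in(0,1)$ and $2\le r\le\infty$, as $n\to\infty$,
$$F(\mathcal G_{r,\lambda},n)=n^{(\frac23+o(1))(1-\frac1r)\log_{1/\lambda}n}\qquad\text{and}\qquad F(\mathcal G_{1,\lambda},n)=n^{(\frac23+o(1))\log_{1/\lambda}\ln n}.$$
The hard sources here are time-homogeneous, and they end the sentence with probability $1-\lambda$ after every word. Taking $\lambda=0.01$ shows that polynomial competitiveness fails even when 99% of the sentences are single words.

The lower bounds rely on the vocabulary being unrestricted, as it is in the *i.i.d.* guarantee. The upper bounds rely on visible sentence boundaries. We make no new claim about the exponent for $L=1$.

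## 4. Preliminaries

### Testing over a known alphabet

We use the following consequence of the main theorem of Chan et al. (2014).

**Fact 1** *Let $p$ and $q$ be unknown distributions on $K\ge2$ elements. Consider distinguishing $p=q$ from $\mathrm{TV}(p,q)\ge\epsilon$ with error at most $1/3$.*

- *For $0<\epsilon\le1$, a symmetric linear-time tester does so with $\mathcal O(K^{2/3}\epsilon^{-2})$ samples from each distribution.*
- *There are absolute constants $\epsilon_0,c_0\in(0,1)$ such that for $\epsilon=\epsilon_0$, every tester needs at least $c_0K^{2/3}$ samples from each.* ■

The lower bound extends to classification by the idea of Lemma 3 in Acharya et al. (2012).

**Lemma 2** *If a classifier with $m$ samples per sequence has error at most $1/10$ for all $p,q$ on $[K]$ with $\mathrm{TV}(p,q)\ge\epsilon_0$, where $K\ge2$, then $m\ge c_0K^{2/3}/100$.*

**Proof** Run the classifier 50 times on fresh samples, each time choosing the source of the third sequence by a fair coin. A run is correct with probability $1/2$ if $p=q$, and with probability at least $0.9$ if $\mathrm{TV}(p,q)\ge\epsilon_0$. Output `diff` if more than 70% of the runs are correct. By Chebyshev's inequality this tester has error at most $1/8$. It uses at most $100m$ samples from each distribution, so Fact 1 applies. ■

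### Informed algorithms

To construct informed algorithms, it suffices to recognize each source from a short document.

**Lemma 3** *Suppose that a symmetric rule maps $\lfloor n/50\rfloor$ sentences to $\{0,1\}$, and outputs 1 with probability at least $0.9$ under $P$ and at most $0.1$ under $Q$. Then $N^{\rm t}_{P,Q}\le n$ and $N^{\rm s}_{P,Q}\le n$.*

**Proof** The classifier applies the rule to $\overline Z$. The test applies it to 50 disjoint groups in each document, and outputs `diff` if the first average exceeds the second by more than $0.4$. The difference has mean zero under every $(R,R)$ and mean at least $0.8$ under $(P,Q)$. Its variance is at most $1/100$, so the error is at most $1/16$. ■

## 5. A universal test and classifier

Throughout this section, sentences are truncated to their first $L$ words, which preserves the order, and are padded to length $L$. The test simplifies each sentence in three steps: it forgets the names of most words, replaces those words by random colors, and keeps only one piece of the result.

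Let $H$ be a finite set of words. Call the symbols in $H\cup\{\triangleright,\triangleleft\}$ *known*.

- The *$H$-pattern* of a sentence keeps the known symbols and numbers the other words in order of first appearance. For $H=\{a,b\}$, the $H$-pattern of $axbyx$ is $a1b21$.
- For $g:\mathcal A\setminus H\to[L]$, the *colored sentence* keeps the known symbols and replaces every other word $x$ by its color $g(x)$.
- A position $s\in\{0,\ldots,L-1\}$ is an *anchor* if $x_{s-r+1},\ldots,x_s$ are all known. In particular, 0 is an anchor. For an anchor $s$, let $s^+$ be the next anchor, or $L$ if there is none. The *piece at $s$* is the colored sentence restricted to positions $\max\{1,s-r+1\},\ldots,s^+$. If $s$ is not an anchor, the piece is a special value $\bot$.

Let $P_H$, $P_{H,g}$ and $P_{H,g,s}$ be the laws of these three objects under $P$. Set
$$K\stackrel{\rm def}=\Big\lceil(20L)^L\,n^{(1-1/r)L+3\rho}\Big\rceil\qquad\text{and}\qquad\epsilon\stackrel{\rm def}=\frac1{8nL4^L}.\tag1$$

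---

**Algorithm 1** Closeness test $T(\overline x,\overline y)$

**Parameters:** $n$, $L$ and $r$, which determine $K$ and $\epsilon$ through (1).
**Input:** Two documents of $\mathcal O(K^{2/3}\epsilon^{-4})$ sentences.
**Output:** `same` or `diff`.

Repeat $\lceil3/\epsilon\rceil$ times, always using fresh truncated sentences:

1. $H\leftarrow$ the words in $2n$ sentences of $\overline x$ and $2n$ sentences of $\overline y$.
2. Choose independent uniform colors $g(\cdot)\in[L]$ and a uniform $s\in\{0,\ldots,L-1\}$.
3. Apply the tester of Fact 1, with parameters $K$ and $\epsilon$, to the pieces at $s$ of further sentences from the two documents. Reduce its error to $\epsilon/80$ by a majority vote.

Return `diff` if some round does, and `same` otherwise.

---

**Algorithm 2** Classifier $S(\overline x,\overline y,\overline z)$

Return `x` if $T(\overline x,\overline z)=$ `same`, and `y` otherwise.

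---

The next three lemmas bound the distance lost in each simplification. The first holds because a symmetric algorithm can recognize only words that it has seen elsewhere in its input.

**Lemma 4** *Suppose that under both $P$ and $Q$ a sentence exceeds $L$ words with probability at most $1/(30n)$, and that $\min\{N^{\rm t}_{P,Q},N^{\rm s}_{P,Q}\}\le n$. For $H$ drawn as in Algorithm 1,*
$$E_H\,\mathrm{TV}(P_H,Q_H)\ge\frac1{2n}.$$

**Proof** Consider three documents of $n$ sentences. Let $f$ be the probability that the informed classifier outputs `y`, or that the informed test outputs `diff` on the first and third documents. Then $f$ is symmetric and takes values in $[0,1]$. Its means under $(P,Q,P)$ and $(P,Q,Q)$ differ by at least $0.8$. Truncating all $3n$ sentences changes each mean by at most $0.1$, so the means still differ by more than $1/2$.

Switch the sentences of the third document from $P$ to $Q$, one at a time. For some switch,
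$$|E f(W,U)-E f(W,U')|\ge\frac1{2n},$$
where $U$ and $U'$ are truncated sentences from $P$ and $Q$, independent of the other $3n-1$ sentences $W$.

The list $W$ contains at most $2n$ sentences from each source, so we may take it from the $4n$ sentences that define $H$. Condition on these $4n$ sentences. Two sentences with the same $H$-pattern differ by a permutation that fixes every word of $H$, and therefore fixes $W$. Hence $f(W,\cdot)$ depends only on the $H$-pattern, and the conditional means differ by at most $\mathrm{TV}(P_H,Q_H)$. Averaging proves the lemma. ■

With only $L$ colors, distinct words in a sentence often receive the same color. However, the resulting linear map on patterns can be inverted at a cost of only $4^L$.

**Lemma 5** *For all $P$, $Q$ and $H$,*
$$E_g\,\mathrm{TV}(P_{H,g},Q_{H,g})\ge4^{-L}\,\mathrm{TV}(P_H,Q_H).$$

**Proof** See Appendix A.1. ■

Colors are needed because an $H$-pattern records repetitions across an anchor, and so is not Markov there. For a fixed $g$, the colored sentence is.

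**Lemma 6** *If $P$ and $Q$ have order $r$, then for all $H$ and $g$,*
$$\mathrm{TV}(P_{H,g},Q_{H,g})\le2\sum_{s=0}^{L-1}\mathrm{TV}(P_{H,g,s},Q_{H,g,s}).$$
*If $|H|\le4nL$, then the piece at any $s$ takes at most $K$ values.*

**Proof** For a context $c$ of known symbols, let $p_s(c)$ be the probability under $P$ that $x_{s-r+1}\cdots x_s=c$. Coloring leaves $c$ unchanged. So given a colored prefix that ends at position $s$ with $c$, the colored symbols at $s+1,\ldots,s^+$ have a law $\kappa_{s,c}$ that depends only on $s$ and $c$. Define $q_s(c)$ and $\kappa'_{s,c}$ in the same way for $Q$.

Generate the two colored sentences from anchor to anchor, using a maximal coupling for as long as they agree. The probability that they agree up to $s$ and have context $c$ there is at most $\min\{p_s(c),q_s(c)\}$. Therefore
$$\mathrm{TV}(P_{H,g},Q_{H,g})\le\sum_{s,c}\min\{p_s(c),q_s(c)\}\,\mathrm{TV}(\kappa_{s,c},\kappa'_{s,c})\le\sum_{s,c}\big\|p_s(c)\kappa_{s,c}-q_s(c)\kappa'_{s,c}\big\|_1.$$
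The second inequality uses $b(\kappa-\kappa')_+\le(a\kappa-b\kappa')_+$ for $a\ge b\ge0$, with the roles exchanged when $a<b$. For each $s$, the sum over $c$ is at most $2\,\mathrm{TV}(P_{H,g,s},Q_{H,g,s})$. This proves the first claim.

No position strictly between $s$ and $s^+$ is an anchor, so any $r$ consecutive such positions contain a color. These positions thus hold at most $(1-1/r)L+1$ known symbols. The context and position $s^+$ add at most $r+1$, and the total is at most $L$. Hence the number $a$ of known symbols in a piece satisfies
$$a\le(1-1/r)L+\min\{r+2,\,L/r\}\le(1-1/r)L+3\rho.$$
There are at most $2^{L+1}-2$ choices for the length of the piece and its known positions. Each can be filled in at most $(5nL)^aL^{L-a}\le(5L)^Ln^a$ ways. Including $\bot$, the total is at most $K$. ■

We can now bound the complexity of the two algorithms.

**Theorem 7** *Let $\mathcal C$ be a class of order-$r$ distributions under which a sentence exceeds $L$ words with probability at most $1/(30n)$. Then*
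$$\ln F(\mathcal C,n)\le\tfrac23\,\Phi_r(n,L)+\mathcal O(L+\rho\ln n).$$
*Algorithms 1 and 2 attain this bound. They are symmetric and take expected time $\mathcal O(L)$ per sentence.*

**Proof** If both documents have the same source, then in every round the pieces have the same law. So $T$ outputs `diff` with probability at most $\lceil3/\epsilon\rceil\epsilon/80\le1/20$.

Now suppose that $\min\{N^{\rm t}_{P,Q},N^{\rm s}_{P,Q}\}\le n$, and let $\Delta=\mathrm{TV}(P_{H,g,s},Q_{H,g,s})$ in a given round. By Lemmas 4, 5 and 6,
$$E\Delta\ge\frac1{2L}\cdot4^{-L}\cdot\frac1{2n}=2\epsilon.$$
Since $\Delta\le1$, we have $\Pr(\Delta\ge\epsilon)\ge\epsilon$. The rounds are independent, so some round has $\Delta\ge\epsilon$ except with probability $e^{-3}<1/20$. The first such round outputs `diff` except with probability $\epsilon/80$. Thus $T$ has error at most $1/10$ on $(P,P)$ and on $(P,Q)$, which also proves the claim for $S$.

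A round uses $2n+\mathcal O(K^{2/3}\epsilon^{-2}\log(1/\epsilon))$ sentences per document. The total is $\mathcal O(K^{2/3}\epsilon^{-4})$, and substituting (1) gives the bound. For the running time, draw each color when it is first needed, and store words and pieces in hash tables. ■

## 6. Lower bounds

We embed every distribution on a large set into a sentence model, in such a way that a symmetric algorithm can often read the embedded element from one sentence.

### A code that survives relabeling

Fix positive integers $r$, $J$ and $k$. For a sufficiently large absolute integer $\omega_0$, let
$$\omega=\max\{\omega_0,\lceil\ln(Jk)\rceil\},\qquad v=\lceil J/\omega\rceil,\qquad d=\omega^4,$$
$$B\stackrel{\rm def}=J\ln(Jk^{r-1})-5J\ln\omega-2rJ-3\omega.\tag2$$

Call the elements of $\mathbb Z_k$ *letters* and those of $[v]$ *states*. A *table* is a map $G:[v]\times[d]\to\mathbb Z_k^{r-1}\times[v]$, with rows indexed by states. A *run* of $G$ starts at $y_0=1$. At step $j$ it chooses an independent uniform column $b_j$ and sets $(u_j,y_j)=G(y_{j-1},b_j)$.

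A run *fits* a table $G'$ if there are a permutation $\phi$ of $[v]$ and a shift $z\in\mathbb Z_k$ such that for every $j\le J$, the value $(u_j+z,\phi(y_j))$ appears in row $\phi(y_{j-1})$ of $G'$. Here $z$ is added to each letter of $u_j$. Every run fits its own table. Whether a run fits $G'$ is unaffected by renumbering its states or shifting all its letters.

**Lemma 8** *If $B>0$, there are tables $G_1,\ldots,G_M$ with $M\ge2e^B$ such that for every $i$, with probability at least $1/2$, a run of $G_i$ fits none of the other tables.*

**Proof** See Appendix A.2. ■

### The hard sources

Let $\Lambda$ be a positive integer random variable. The vocabulary consists of the letters and the *private words* $(i,y)$, for $i\in[M]$ and $y\in[v]$. For a distribution $p$ on $[M]$, the source $P_p$ produces two kinds of sentences.

- A *code sentence* draws $i\sim p$, runs $G_i$, and reads $(i,y_0)\ u_1\ (i,y_1)\ u_2\ (i,y_2)\cdots$, where each $u_j$ contributes $r-1$ letters.
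- A *ruler sentence* draws a uniform letter $a$ and reads $a,\ a,\ a+1,\ a+2,\ldots$

For $r\ge2$ the two kinds are equally likely. For $r=1$ all sentences are code sentences. Each sentence is cut after an independent number of words distributed as $\Lambda$.

The source $P_p$ has order $r$. After the first word of a code sentence, the context always contains the latest private word and the letters that follow it, and these determine the law of the next word. In a ruler sentence the context contains no private word, and its last two symbols determine the next word.

We impose two conditions, neither of which depends on $p$. Let $C_0=64000/\epsilon_0^2$.

**C1.** $n\Pr(\Lambda>rJ)\ge C_0$.

**C2.** Either $r=k=1$, or $r,k\ge2$ and with probability at least $0.95$, the ruler sentences among $\lfloor n/50\rfloor$ sentences contain all $k$ adjacent pairs $(a,a+1)$.

**Lemma 9** *Assume $B>0$, C1 and C2. If $\mathrm{TV}(p,q)\ge\epsilon_0$, then $N^{\rm t}_{P_p,P_q}\le n$ and $N^{\rm s}_{P_p,P_q}\le n$.*

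**Proof** Let $A=\{i:p_i>q_i\}$. Call a sentence a *hit* if it is a code sentence of more than $rJ$ words, its run fits exactly one table, and the index of that table is in $A$.

Let $\alpha\ge\frac12\Pr(\Lambda>rJ)$ be the probability of a code sentence of more than $rJ$ words, and let $\theta_i\ge1/2$ be the probability in Lemma 8. The probabilities of a hit under the two sources are
$$h_p=\alpha\sum_{i\in A}p_i\theta_i\qquad\text{and}\qquad h_q=\alpha\sum_{i\in A}q_i\theta_i.$$
Both are at most $\alpha$, and $h_p-h_q\ge\alpha\epsilon_0/2$.

Take $n'=\lfloor n/50\rfloor\ge n/100$ sentences. By Chebyshev's inequality and C1, the number of hits falls on the wrong side of $n'(h_p+h_q)/2$ with probability at most $16/(n'\alpha\epsilon_0^2)\le0.05$.

It remains to count the hits by a symmetric rule. If $r\ge2$, the rule treats as rulers the sentences whose first two words coincide. If their adjacent pairs, from the second word on, form a single directed $k$-cycle, it labels the cycle consecutively by $\mathbb Z_k$. Otherwise it outputs 0. If $r=1$, this step is skipped.

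In every remaining sentence of more than $rJ$ words, the rule reads positions $1,r+1,\ldots,rJ+1$ as states, numbered by first appearance, and the positions between them as letters. It then checks whether the sentence is a hit, ignoring sentences that cannot be read in this way. It outputs 1 if the count exceeds $n'(h_p+h_q)/2$, and 0 otherwise.

Fitting is invariant under shifts, so the output does not depend on where the labeling of the cycle starts. The rule is therefore symmetric. By C2, under either source it counts the hits exactly with probability at least $0.95$. Lemma 3 completes the proof. ■

**Theorem 10** *Assume C1 and C2. If $\mathcal C$ contains every order-$r$ distribution whose sentence length is distributed as $\Lambda$, then*
$$\ln F(\mathcal C,n)\ge\tfrac23B-\mathcal O(1).$$

**Proof** We may assume $B>0$. One sample from $p$ can be converted into one sentence from $P_p$ without knowing $p$. By Lemma 9, a universal test with $m$ sentences therefore distinguishes $p=q$ from $\mathrm{TV}(p,q)\ge\epsilon_0$ on $[M]$ with $m$ samples. Likewise, a universal classifier classifies every such distant pair. Fact 1 and Lemma 2 give $m\ge c_0M^{2/3}/100$ in both cases. ■

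### Matching the upper bound

**Theorem 11** *There is an absolute constant $n_0$ such that for all $n\ge n_0$, $L\ge3$ and $1\le r\le\infty$,*
$$\ln F(\mathcal B_{r,L},n)=\tfrac23\,\Phi_r(n,L)+\mathcal O\big(L\ln\ln(nL)+\rho\ln n\big).$$

**Proof** Theorem 7 gives the upper bound. For the lower bound, apply Theorem 10 with order $r'=\lfloor\rho\rfloor\le r$, with $J=\lfloor(L-1)/r'\rfloor\ge1$, and with $\Lambda=L$. Condition C1 holds once $n\ge C_0$.

If $r'=1$, take $k=1$. Otherwise take $k=\lfloor nL/(1200\ln(nL))\rfloor\ge2$ and verify C2 as follows. If $k\le L-2$, a single ruler contains all pairs, so the failure probability is $2^{-\lfloor n/50\rfloor}$. If $k>L-2$, a sentence is a ruler containing a given pair with probability $(L-2)/(2k)\ge L/(6k)$. The failure probability is then at most $k\exp(-nL/(600k))\le k/(nL)^2$. Both bounds are below $0.05$.

Since $\max\{L/r'-1,\,L/(2r')\}\le J\le L/r'$,
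$$J\ln J\ge\frac L{r'}\ln L-\mathcal O(L)\qquad\text{and}\qquad(r'-1)J\ge\Big(1-\frac1{r'}\Big)L-r'.\tag3$$
Also $\omega=\mathcal O(\ln(nL))$, and $\ln k\ge\ln(nL)-\mathcal O(\ln\ln(nL))$ when $r'\ge2$. Substituting into (2), and using $r'\ln L=\mathcal O(L)$,
$$B\ge\Phi_{r'}(n,L)-\mathcal O\big(L\ln\ln(nL)+\rho\ln n\big).$$
Finally, if $r'\ne r$ then $\rho=\sqrt L$, and $\Phi_r(n,L)-\Phi_{r'}(n,L)\le(L/r')\ln n\le2\rho\ln n$. ■

**Theorem 12** *Fix $\lambda\in(0,1)$ and $1\le r\le\infty$, and let $\ell=\log_{1/\lambda}n$. As $n\to\infty$,*
$$\ln F(\mathcal G_{r,\lambda},n)=\begin{cases}\frac23\,\ell\ln\ell+\mathcal O(\ell\ln\ln\ell)&\text{if }r=1,\\[3pt]\frac23\big(1-\frac1r\big)\ell\ln n+\mathcal O(\ln^{3/2}n)&\text{if }r\ge2,\end{cases}$$
*where the implied constants depend on $\lambda$.*

**Proof** For the upper bound, apply Theorem 7 with $L=\lceil\log_{1/\lambda}(30n)\rceil=\ell+\mathcal O(1)$. Its error term is $\mathcal O(\ell)$ for $r=1$, and $\mathcal O(\ln^{3/2}n)$ in general.

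For the lower bound, let $\Pr(\Lambda>t)=\lambda^t$ and $L=\lfloor\log_{1/\lambda}(n/C_0)\rfloor=\ell-\mathcal O(1)$. Define $r'$ and $J$ from $L$ as in the previous proof. Condition C1 holds because $\lambda^{r'J}\ge\lambda^L\ge C_0/n$.

If $r=1$, take $k=1$. Then $J=L-1$ and $\omega=\mathcal O(\ln\ell)$, so $B=\ell\ln\ell-\mathcal O(\ell\ln\ln\ell)$.

If $r\ge2$, then $r'\ge2$ for large $n$. Take $k=\lfloor\lambda^2n/(400\ln n)\rfloor$. A sentence is a ruler containing a given pair with probability at least $\lambda^2/(2k)$. Some pair is thus missed with probability at most $k\exp(-\lambda^2n/(200k))\le k/n^2$, and C2 holds.

In this case $\omega=\mathcal O(\ln n)$ and $\ln k=\ln n-\mathcal O(\ln\ln n)$. By (3), $(r'-1)J\ge(1-1/r)\ell-\mathcal O(\sqrt\ell)$. Hence
$$B\ge(1-1/r)\,\ell\ln n-\mathcal O(\ln^{3/2}n).$$
Theorem 10 completes both cases. ■

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 5

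An $H$-pattern consists of a *frame*, which lists the known symbols and their positions, and a partition $\sigma$ of the remaining positions according to equality of words. Fix a frame. Let $\delta(\sigma)$ be the probability of this frame together with $\sigma$ under $P$, minus the same probability under $Q$. Define $\delta_g(\tau)$ in the same way for the partition $\tau$ according to equality of colors.

Write $\sigma\le\tau$ if $\sigma$ refines $\tau$. Let $|\sigma|\le L$ be the number of blocks, and let $(L)_b=L(L-1)\cdots(L-b+1)$. Distinct words receive independent uniform colors, so as row vectors, $E_g\delta_g=\delta\Gamma$, where
$$\Gamma(\sigma,\tau)=L^{-|\sigma|}\,\mathbf 1\{\sigma\le\tau\}\,(L)_{|\tau|}.$$
This is the zeta matrix of the partition lattice, multiplied on each side by an invertible diagonal matrix. Hence
$$\Gamma^{-1}(\tau,\sigma)=\frac{\mu(\tau,\sigma)\,L^{|\sigma|}}{(L)_{|\tau|}},$$
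where $\mu$ is the Möbius function of the lattice.

If the blocks of $\sigma\ge\tau$ are unions of $b_1,b_2,\ldots$ blocks of $\tau$, then $|\mu(\tau,\sigma)|=\prod_i(b_i-1)!$ (Rota, 1964). This counts the permutations of the blocks of $\tau$ whose cycles form $\sigma$. Therefore, with $b=|\tau|$,
$$\sum_\sigma|\Gamma^{-1}(\tau,\sigma)|=\frac1{(L)_b}\sum_{\pi\in S_b}L^{\mathrm{cycles}(\pi)}=\prod_{i=0}^{b-1}\frac{L+i}{L-i}\le\binom{2L-1}{L}\le4^L.$$
It follows that
$$\|\delta\|_1=\|(\delta\Gamma)\Gamma^{-1}\|_1\le4^L\|E_g\delta_g\|_1\le4^LE_g\|\delta_g\|_1.$$

Now sum over frames. The left side becomes $2\,\mathrm{TV}(P_H,Q_H)$. The frame and $\tau$ are functions of the colored sentence, so the sum of $\|\delta_g\|_1$ is at most $2\,\mathrm{TV}(P_{H,g},Q_{H,g})$. ■

### A.2. Proof of Lemma 8

Let $V=vk^{r-1}$ be the number of possible values of a table entry. Since $B>0$,
$$V/d\ge Jk^{r-1}/\omega^5>1.$$
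Note also that $v\le J\le e^\omega$ and $J/v\le\omega$.

**Few transitions repeat.** Call $(y_{j-1},u_j,y_j)$ the $j$th *transition* of a run. We claim that for a uniformly random table and a run of it, with probability at least $0.9$, the first $J$ transitions include at least $(1-1/\omega)J$ distinct ones.

Generate the table along with the run. Draw independent uniform values $\xi_1,\ldots,\xi_J$, and assign $\xi_i$ to the $i$th new entry that the run uses. For each state $y$, draw an independent list of uniform columns, and let the $i$th departure from $y$ use the $i$th column on its list. Let $D=7\omega^2$, and consider two events:

1. Every state occurs at most $6\omega$ times as the last coordinate of $\xi_1,\ldots,\xi_J$.
2. No column occurs more than $\omega$ times among the first $D$ items of any list.

A binomial variable with mean $\nu$ is at least an integer $t\ge1$ with probability at most $(e\nu/t)^t$. So the two events fail with probabilities at most $e^\omega(e/6)^{6\omega}$ and $e^\omega\omega^4(7e/\omega^3)^\omega$.

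On both events, no state is left more than $D$ times during the first $J$ steps. To see this, suppose that it holds up to some step. Then each entry has been used at most $\omega$ times, and at most $6\omega$ exposed entries lead to any given state. Each state has therefore been visited at most $6\omega^2+1\le D$ times, so the next departure preserves the bound.

Now condition on the run before a step, including its column choices, and suppose that the current row has at most $D$ exposed entries. The step repeats a transition only if it chooses an exposed entry, or if it exposes a value already present in the row. This has probability at most $D/d+D/V\le14/\omega^2$. By Markov's inequality, more than $J/\omega$ such repetitions occur with probability at most $14/\omega$. For large $\omega_0$ the three failure probabilities sum to at most $0.1$, which proves the claim.

**A run rarely fits another table.** Fix a run with at least $(1-1/\omega)J$ distinct transitions, and let $G'$ be an independent uniform table. A row of $G'$ contains $t$ specified distinct values with probability at most $(d/V)^t$, and the rows are independent. By a union bound over $\phi$ and $z$, the run fits $G'$ with probability at most
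$$\eta\stackrel{\rm def}=v!\,k\,(d/V)^{(1-1/\omega)J}.$$
We have $\ln(Jk^{r-1})-5\ln\omega\le\ln(V/d)\le r\omega$. Also $\ln v!\le v\omega\le J+\omega$ and $\ln k\le\omega$. Hence
$$\ln\frac1{20\eta}\ge J\ln(Jk^{r-1})-5J\ln\omega-rJ-(J+2\omega+3)\ge B+\omega-3.$$
For large $\omega_0$, it follows that $M\stackrel{\rm def}=\lfloor1/(20\eta)\rfloor\ge2e^B$.

**Expurgation.** Draw $2M$ independent uniform tables. For each of them, the probability that its run fits another is at most $0.1+2M\eta\le0.2$. Fix a choice of tables for which this probability, averaged over the $2M$ tables, is at most $0.2$. For at least $M$ of the tables it is then at most $0.4$. Keep $M$ such tables and discard the rest. ■
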